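# Incremental Analogical EBL in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen described an incremental learner, IANA-EBL, whose rules are explanations with up to $k$ subproofs left open. A drawback of IANA-EBL is that $k$ appears in the exponent of its running time. This article asks whether that is a property of the learning problem or only of the algorithm. We describe a learner, PIANA-EBL, that obeys the same mistake bound and runs in time linear in the size of the explanations, up to a factor of $2^{O(k^2)}$ and $O(k)$ logarithmic factors. For fixed $k$, its mistakes also grow only polylogarithmically with the size of the target rules. No implementation of IANA-EBL itself is this fast unless FPT = W[1]. Finally, under an assumption about local pseudorandom generators, no learner with a polynomial mistake bound can replace $2^{O(k^2)}$ by $2^{k^{2-\epsilon}}$.

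**Keywords.** explanation-based learning, mistake bounds, tree patterns, fixed-parameter tractability

## 1. Introduction

Cohen (1994) showed how to specialize an overgeneral Horn theory incrementally, by running WINNOW1 (Littlestone, 1988) on rules extracted from explanations. He also gave an analogical version, IANA-EBL, in which a rule may leave up to $k$ subproofs unspecified. Its mistake bound does not depend on $k$.

Its running time does. An explanation with $N$ nodes can give rise to on the order of $N^k$ rules, and IANA-EBL examines all of them. Cohen reported experiments for $k=1$ and noted that larger values exceeded the available memory. He also observed that the batch learner ANA-EBL prunes its candidates, whereas the incremental learner does not. It is natural to ask how far an incremental learner can prune without losing its guarantee.

This article shows that, for each fixed $k$, polylogarithmically many candidates per explanation suffice. They are selected by an index built from earlier mistakes. The index need not contain the target rules. It represents each of them exactly, as a disjunction of a few more specific features. Two lower bounds complement this result. The first shows that the algorithm had to be changed, and the second that the remaining dependence on $k$ is nearly optimal. Both rest on complexity assumptions, while the upper bound is unconditional.

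## 2. Background

### 2.1. Description of IANA-EBL

Let $T_0$ be the initial theory, and put $\sigma=|T_0|+1$. We assume that whether a subgoal is operational depends only on its predicate symbol. An explanation is then an ordered tree whose nodes are labeled by clauses, with one child for each non-operational body literal. In particular, a label determines the number of children. We omit operational leaves, which only makes rules smaller.

A *rule* is such a tree with at most $k$ subtrees replaced by *holes*, written $*$. The whole tree may be a hole. The *size* of a rule is its number of nodes, holes included. A tree *matches* a rule if it can be obtained by filling the holes, independently, with trees.

We identify an example $x$ with its set of explanations, and write $|x|$ for their total number of nodes. A rule *covers* $x$ if some member of $x$ matches it. The *target theory* is a nonempty finite set of rules, and an example is positive exactly when one of them covers it.

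IANA-EBL gives a rule of size $m$ the initial weight $\sigma^{-m}$. It predicts 1 when the rules covering $x$ have total weight at least $1/2$. After a false negative it doubles their weights (a *promotion*), and after a false positive it sets them to zero (an *elimination*). If the target rules have total size $n$, it makes at most $3n\log_2\sigma+2$ mistakes.

### 2.2. Discussion of IANA-EBL

Three things make pruning difficult. The learner is not told which explanation of a positive example is the correct one. A hole can hide an arbitrarily large subproof, so two trees matching the same rule may have very different shapes. And since the target may have any number of rules, two positive examples need have nothing in common.

Like Cohen, we assume that all explanations of an example can be generated. The cost of generating them does not depend on $k$, and we do not count it.

## 3. A formal model of efficient incremental learning

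We use Littlestone's model. An adversary presents examples one at a time, and the learner predicts each label before seeing it. The learner knows $\sigma$ and $k\ge1$, but nothing about the size of the target. Examples with no explanation are always negative and will be ignored.

Time is measured on a random-access machine. A learner has *overhead* $c$ if, for every $t$, it processes the first $t$ examples in total time at most $c\,(|x_1|+\dots+|x_t|)$. We let $N$ be the largest $|x_i|$ so far, and put
$$L=\log_2(2nN\sigma).$$

## 4. A pruned version of IANA-EBL

The idea is to compare an explanation with a consensus of the stored explanations. Each discrepancy either belongs to the unknown rule or lies inside one of its holes. A discrepancy of the first kind halves the set of stored explanations that remain relevant. Those of the second kind will be disposed of in at most $k$ steps.

**Differences and pivots.** A *forest* is a finite, possibly empty, sequence of trees. Its roots count as siblings. Nodes of different forests are compared by *position*, that is, by their sequence of child numbers. A position counts as its own ancestor and as lying under itself. For two forests with equally many trees, a *difference* is a position at which their labels differ although they agree at all its proper ancestors.

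The *pivot* $\mu$ of a nonempty list of forests, all with equally many trees, is built from the top down. At each position, consider the forests that agree with $\mu$ at all proper ancestors, and choose a label that is most frequent among them.

At each internal node of $\mu$, call one child with a largest subtree *heavy*. The edges to heavy children divide $\mu$ into *heavy paths*. The *rank* of a position is its place on its heavy path, counted from 1 at the top. The *pivot order* is the preorder of $\mu$ in which heavy children are visited after their siblings. It has the following property.

> (H) If $g$ is under $h$ on the same heavy path, then the subtree of $g$ is a final segment of the subtree of $h$.

Let $p$ be a difference between a forest $u$ and $\mu$ that is not a hole of $u$. The *residual* $u/p$ is a forest of subtrees of $u$. It lists first those rooted at the children of $p$, and then, in pivot order, those rooted at later siblings of ancestors of $p$. Its number of trees depends only on $\mu$, $p$ and the label $u(p)$.

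**The index.** Put $B=2^k$. For $y\ge1$, let $F(y)$ consist of the integers $r$ with $1\le r\le y$ such that either $r$ is a power of $B$, or for some $i\ge0$,
$$B^i\text{ divides }r\quad\text{and}\quad y-r<B^{i+1}.$$

The *index* of a nonempty set $S$ of trees is a rooted tree of *stations*. Each station holds a list of forests and their pivot, and the root holds $S$. Edges are labeled by pairs $(p,a)$, where $p$ is a position and $a$ is a clause.

A *run* of a tree starts at the root, carrying that tree. On reaching a station with a forest $u$, it lists the differences between $u$ and the pivot, in pivot order. Whenever this list is empty, the run stops and *succeeds*. Otherwise let $v$ be the first listed difference. The run makes one of two moves.

- **Exit.** Follow the edge $(v,u(v))$, carrying $u/v$. If there is no such edge, the run fails.
- **Skip.** Choose a heavy path containing an ancestor of $v$, and let $y$ be the rank of the lowest such ancestor on that path. Choose a position $g$ on the path with rank in $F(y)$. Record this station and $g$ as a *cut*, and delete from the list all differences under $g$. These include $v$.

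A run may skip at most $k$ times in all. The *signature* of a successful run is its last station together with its set of cuts.

The index is built level by level. A station receives the edge $(p,a)$ if some run of a member of $S$ attempts to exit along it. The new station has one entry for each such member, namely the forest that it carries. This forest depends only on the member and the edges followed.

**The learner.** Table 1 shows PIANA-EBL (pruned IANA-EBL). Its features are small rules and signatures. Signatures of different indexes are different features.

*Table 1. The PIANA-EBL learning algorithm.*

> The learner stores its false negatives in *blocks*. Each block has an index of all the explanations of its examples. Initially there are no blocks, $\omega=1$, and a rule of size $m$ has weight $\sigma^{-m}$. At all times, $\theta=16\cdot9^k\omega^4$.
>
> **Predict.** The features *active* on $x$ are the rules of size at most $\theta$ that cover $x$, and the signatures of successful runs of members of $x$ in the current indexes. Predict 1 if their total weight is at least $1/2$.
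>
> **Update after a false positive.** Set the active weights to zero.
>
> **Update after the $f$-th false negative.**
> 1. Double the active weights.
> 2. Make a new block containing $x$. While two blocks hold equally many examples, merge them and discard their indexes. Build an index for the resulting block.
> 3. Let $Y$ be its number of stations plus the total size of its pivots. Give its signatures the default weight $2^{-\omega_f}$, where $\omega_f=\lceil\log_2(4f^2Y^{k+1})\rceil$.
> 4. Replace $\omega$ by $\max(\omega,\omega_f)$.

## 5. Results

### 5.1. Formal results for PIANA-EBL

Our main result is the following.

**Theorem 1.** *Suppose the target theory has $s$ rules, each with at most $k$ holes, and total size $n$. On every sequence of examples, PIANA-EBL*

*(a) makes at most $3n\log_2(|T_0|+1)+2$ mistakes;*

*(b) has overhead $(2^kL)^{O(k)}$, which is at most $2^{O(k^2)}(nN\sigma)^{o(1)}$;*

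*(c) makes $O\big(s\,k^6\,(3+k^{-1}\log_2n)^k\,L^2\big)$ mistakes.*

**Proof.** We need two lemmas about the index of a set $S$. Let $Z$ be the total size of $S$, and put $\lambda=\log_2(4Z)$.

**Lemma 1.** *All runs of a tree $u$ can be enumerated in time $|u|(2^k\lambda)^{O(k)}$. The index can be built in time $Z(2^k\lambda)^{O(k)}$.*

*Proof.* The entries passed along an edge $(p,a)$ agree with the pivot $\mu$ at the proper ancestors of $p$, and have label $a\ne\mu(p)$ at $p$. By the choice of $\mu(p)$, they are at most half of the station's entries. A run therefore attempts at most $\lambda$ exits.

The entries of a station have total size at most $Z$. Every position of the pivot occurs in some entry, so the pivot also has size at most $Z$. Passing to a child that is not heavy at least halves the size of the subtree. Hence the ancestors of a position meet at most $\lambda$ heavy paths.

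Each $i$ with $B^i\le y$ contributes one power and at most $B$ multiples to $F(y)$. Thus $|F(y)|\le(B+1)\lambda$, and a skip can be chosen in at most $(B+1)\lambda^2$ ways. The number of runs, including unfinished ones, is at most
$$\sum_{j=0}^k(\lambda+1)^{j+1}\big((B+1)\lambda^2\big)^j=(2^k\lambda)^{O(k)}.$$

Listing differences and walking up from $v$ touch only positions of the carried forest. With edges kept in balanced search trees, a move takes time $O(|u|+\lambda)$. To build one level of the index, enumerate the runs of all members of $S$ through the preceding levels, sort their exits, and compute the new pivots. There are at most $\lambda$ levels. ∎

**Lemma 2.** *Let $R$ be a rule of size $m$ that is matched by some member of $S$. There is a set of at most*
$$\rho(m)=(2+\lceil\log_Bm\rceil)^k$$
*signatures such that an arbitrary tree matches $R$ if and only if it has a successful run with one of these signatures.*

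*Proof.* For $z\ge1$, let $C(z)$ consist of the numbers $c_i=B^i\lceil z/B^i\rceil$ with $0\le i\le\lceil\log_Bz\rceil$. All are at least $z$. We first show that
$$C(z)\cap F(y)\neq\emptyset\quad\text{whenever }z\le y.\tag{1}$$
Since $c_0=z$, there is a largest $i$ with $c_i\le y$. If $i=\lceil\log_Bz\rceil$, then $c_i=B^i$. Otherwise $y<c_{i+1}<z+B^{i+1}\le c_i+B^{i+1}$. In both cases $c_i\in F(y)$.

*The route of $R$.* Start at the root station with $R_0=R$. At the $i$-th station, a *conflict* is a difference between $R_i$ and the pivot that is not a hole of $R_i$. If there is no conflict, the route ends. Otherwise let $p_i$ be the first conflict, follow the edge $(p_i,R_i(p_i))$, and put $R_{i+1}=R_i/p_i$. We will see that this edge exists.

*Guided runs.* Let $u$ be any tree matching $R$. We construct a run of $u$ that follows the route, charging each skip to a different hole of $R$. Suppose inductively that it reaches the $i$-th station carrying a forest $u_i$ that matches $R_i$, and that no hole of $R_i$ has been charged.

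Every conflict is a difference between $u_i$ and the pivot, and $u_i$ has the same label there as $R_i$. Every other difference lies under a hole of $R_i$.

Suppose the first listed difference $v$ lies under the hole $h$. Then $h$ is a position of the pivot. Let $z$ be its rank, and let $y\ge z$ be the rank of the lowest ancestor of $v$ on the heavy path of $h$. Using (1), skip at a position $g$ of this path with rank in $C(z)\cap F(y)$, and charge $h$.

Because $g$ is under $h$, only differences under $h$ are deleted. Because $v$ is first on the list and lies under $g$, property (H) shows that all listed differences under $h$ are deleted. So no conflict is deleted, and $h$ is not charged again at this station.

Repeat this as long as possible. If there is no conflict, the list empties and the run succeeds. Otherwise $p_i$ comes to the head of the list, and the run exits with $u_i/p_i$, which matches $R_{i+1}$. The holes just charged precede $p_i$ in pivot order, so they do not occur in $R_{i+1}$. Applying this step to a member of $S$ that matches $R$ shows that the required edge exists. This completes the induction. We call the resulting runs *guided*.

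*Counting signatures.* All guided runs end at the last station of the route. A hole can be charged only at the last station at which it is still present. That station, and the position and rank $z$ of the hole there, do not depend on $u$. Also $z\le m$, since the ancestors of the hole are nodes of $R_i$. Each hole therefore contributes either no cut or one of at most $1+\lceil\log_Bm\rceil$ cuts. Guided runs thus have at most $\rho(m)$ signatures.

*The converse.* Given any successful run of a tree $u$, each cut corresponds to a node of $u$. Let $\hat u$ result from replacing the subtrees at these nodes by holes. We claim that $\hat u$ is determined by the signature.

The last station determines all the edges followed, and we argue backwards along them. At the last station every difference lies under a cut. After cutting, the carried forest therefore equals the pivot with the same cuts applied.

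Now consider an earlier station, left by the edge $(p,a)$. No cut there is an ancestor of $p$, since $p$ was not deleted. Every difference before $p$ lies under a cut. So the carried forest agrees with the pivot at all positions that precede $p$ and are not under a cut. After cutting, it consists of these positions, holes at the topmost cuts, the label $a$ at $p$, and the residual with the later cuts applied. The last of these is determined by induction, which proves the claim.

In a guided run of $u$, all cuts lie under holes of $R$, so every tree matching $\hat u$ matches $R$. A tree $u'$ with a successful run of the same signature matches $\hat u'=\hat u$. Hence it matches $R$. ∎

We now count mistakes, beginning with the amortization used by Littlestone and Cohen. Let $P$ and $E$ be the numbers of promotions and eliminations.

The preorder label sequences of rules form a prefix-free code over $\sigma$ symbols. By Kraft's inequality, the initial weights of rules sum to at most 1. The $f$-th index has at most $Y^{k+1}$ signatures, so the initial weights of all signatures sum to at most $\sum_f1/(4f^2)<1/2$. A promotion adds less than $1/2$ to the total weight, and an elimination removes at least $1/2$. Hence $E<P+3$, and
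$$\text{mistakes}=P+E\le2P+2.\tag{2}$$

Call a feature *sound* if it is active only on positive examples. A sound feature is never eliminated, and its weight is below 1 after any promotion in which it is active. If its initial weight is $w$, it is therefore active in at most $\log_2(1/w)$ promotions.

Fix a target rule $R$ of size $m$. An *$R$-promotion* is a promotion on an example covered by $R$. The first one stores an example with an explanation matching $R$. The block containing this example at least doubles whenever it changes. After $f$ false negatives, the example has thus belonged to at most $1+\log_2f\le\omega$ indexes.

For each such index, Lemma 2 gives at most $\rho(m)$ sound signatures. One of them is active in every $R$-promotion during the life of that index, and each is active in at most $\omega$ promotions. Consequently, at all times,
$$\text{number of }R\text{-promotions}\le1+\rho(m)\,\omega^2,\tag{3}$$
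where $\omega$ has the value it had just before the latest of them.

Put $q=\log_Bm$. Since $3+q\le3\cdot2^{q/2}$, we have $\rho(m)\le3^k\sqrt m$. As $\theta$ never decreases, the $R$-promotions made while $\theta<m$ come first. If there are any, then $m>144$, and by (3) their number is at most
$$1+3^k\omega^2\sqrt m=1+\tfrac14\sqrt{\theta m}\le m/2.$$
In every later $R$-promotion, the sound feature $R$ is itself active. There are at most $m\log_2\sigma$ of these.

Every promotion is an $R$-promotion for some target rule $R$. Summing gives $P\le n\log_2\sigma+n/2\le\frac32n\log_2\sigma$. With (2), this proves (a).

The stored examples have total size at most $PN$, so $\lambda=O(L)$ for every index. Lemma 1 gives $\log Y=O(L+k^2+k\log L)$, and so $\omega=O(k^3L)$. Now (2) and (3) give (c).

For (b), note that $\theta=(2^kL)^{O(1)}$. A rule matched by a given tree is determined by the places of the holes in the rule's own preorder sequence. A tree therefore matches at most $(\theta+1)^k$ rules of size at most $\theta$, and they can be listed in time $O((\theta+1)^{k+1})$. There are $O(L)$ current indexes, and each stored example takes part in $O(L)$ index constructions. Lemma 1 bounds the cost of using and building them.

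Only weights that have changed are stored, in a balanced search tree. Every weight is below 1 and has denominator dividing $2^\omega\sigma^\theta$. Lookups, removal of duplicates and exact arithmetic thus cost $(2^kL)^{O(1)}$ per feature listed. The overhead is $(2^kL)^{O(k)}$. Its second form follows from $k\log L\le k^2+(\log L)^2$. ∎

### 5.2. IANA-EBL cannot be implemented this quickly

Both lower bounds use one fixed theory $T_*$, in which *member* is an operational built-in predicate:

```
goal(List) ← member(X,List) ∧ tree(X).
tree(pair(X,Y)) ← tree(X) ∧ tree(Y).
tree(0).
tree(1).
```

Name the clauses $\mathit{top}$, $\mathit{pair}$, $0$ and $1$, so that $\sigma=5$. The explanations of $\mathit{goal}(\mathit{List})$ are the trees $\mathit{top}(X)$ for $X$ in the list. The theory is therefore tractable, and every nonempty finite set of such trees is an example.

**Theorem 2.** *Computing the last prediction of IANA-EBL on a given sequence of examples is W[1]-hard with parameter $k$. This holds for $T_*$ and targets consisting of two rules without holes.*

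**Proof.** We reduce from $k$-clique in a graph with $V\ge k\ge2$ vertices. Take a binary tree with $V$ leaves, called *slots*, one for each vertex. Fill each slot with a complete binary tree having $2\gamma+1$ nodes and all leaves 0. Add $\mathit{top}$ above the root, and call the result $u$. Choose $\gamma$ polynomial in $V$ with $5^\gamma>2(|u|+1)^k$.

Let $x$ consist of the trees obtained from $u$ in either of two ways:

- replace the subtrees at the slots of two nonadjacent vertices by the leaf 1;
- replace the subtree at one $\mathit{pair}$ node strictly above the slots by the leaf 1.

In particular, $\mathit{top}(1)\in x$. The target is $\{u,\mathit{top}(0)\}$, so $x$ is negative.

First present $x\cup\{\mathit{top}(0)\}$. The rule $*$ weighs $1/5$, and the rules beginning with $\mathit{top}$ weigh at most $1/5$ together. So there is a promotion. Next present $x$. The rules $*$, $\mathit{top}(*)$ and $\mathit{top}(1)$ now weigh $14/25$, so there is an elimination. At this point a rule matched by $u$ has weight zero if it covers $x$, and its initial weight otherwise.

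Among the rules matched by $u$, none with a hole above the slots survives. One with holes at $k$ slots survives exactly when they form a clique, and its weight is $w=5^{2k\gamma-|u|}$. A hole strictly inside a slot saves fewer than $\gamma$ nodes. Every other survivor therefore weighs at most $5^{-\gamma}w$, and together they weigh less than $w/2$.

Let $j=O(|u|)$ satisfy $1/2\le2^jw<1$, and present $u$ a further $j+1$ times. If there is a clique, the last prediction is 1. If there is none, the weight at the last prediction is less than $2^jw/2<1/2$, and the prediction is 0. ∎

This construction also separates the two learners in mistakes. Fix $k\ge2$, and use an edgeless graph with $V\ge2k$. Then IANA-EBL makes at least $j=\Omega(n)$ mistakes. Here $s=2$ and $N$ is polynomial in $n$, so PIANA-EBL makes $O(\log^{k+2}n)$.

### 5.3. The dependence on $k$

The factor $2^{O(k^2)}$ might appear to be an accident of the construction. The following assumption implies that it is not.

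**Assumption A.** *For every $\eta>0$ there are integers $a\ge\tau\ge2$, with $\tau\ge a^{1-\eta}$, such that for all large $\ell$ there is a map $G_\ell:\{0,1\}^\ell\to\{0,1\}^{\ell^\tau}$ with two properties. Each output bit depends on at most $a$ input bits. No circuit of size $2^{\ell^{1-\eta}}$ distinguishes its output on a uniform seed from a uniform string with advantage greater than $1/\ell$.*

This is a strong, unproved assumption. The natural candidate is Goldreich's (2000) generator on a random hypergraph, with the XOR-majority predicate and with $\tau$ a small multiple of $\eta a$. See Applebaum and Lovett (2016) and Applebaum and Raykov (2016) for evidence and related assumptions.

**Theorem 3.** *Under Assumption A, there are no constants $\epsilon>0$ and $c$ for which a learner for $T_*$ makes $O(n^c)$ mistakes and runs in total time*
$$O\Big(2^{k^{2-\epsilon}}\big(n+\textstyle\sum_i|x_i|\big)^c\Big).$$
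*This holds for any form of hypothesis, and for randomized learners with mistakes counted in expectation.*

**Proof.** Suppose such a learner exists, with $\epsilon\le1$. Apply the assumption with $\eta=\epsilon/8$. For a growing integer $t$, put
$$A=a^t,\qquad b=\tau^t,\qquad k=\lceil A^{1+4\eta}\rceil,\qquad\ell=kb.$$
Composing $t$ of the generators gives a map $H$ from $\ell$ bits to $M=\ell^b$ bits, in which each output depends on at most $A$ inputs.

We have $A^{1-\eta}\le b\le A$ and, for large $t$, $\ell\le A^3$. Hence $\ell^{1-\eta}\ge kbA^{-3\eta}\ge A^{1+\eta}b\ge A^2$. Also $k^{2-\epsilon}=O(A^{2-4\eta\epsilon})$. It follows that
$$k^{2-\epsilon}+Ab=o(\ell^{1-\eta}).\tag{4}$$

Write a seed as $k$ words $z_1,\dots,z_k$ of $b$ bits each. Fix a tree shape $\mathit{top}(X)$ with $k2^b$ leaves, indexed by the pairs $(i,y)$ with $1\le i\le k$ and $y\in\{0,1\}^b$. Let $R_z$ have holes at the leaves $(i,z_i)$ and 0 at all other leaves. Its size is $n=2k2^b$, so $n^c=o(M)$.

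The $j$-th output of $H$ depends on a set $I_j$ of at most $A$ words. Consider each assignment $(y_i)_{i\in I_j}$ that makes this output 1. Put into $x_j$ the tree with 1 at the leaves $(i,y_i)$ and 0 at the other leaves. This tree matches $R_z$ exactly when $y_i=z_i$ for all $i\in I_j$. To keep $x_j$ nonempty, add the tree with all leaves 1, which matches no $R_z$.

Thus $R_z$ covers $x_j$ exactly when $H(z)_j=1$. The examples do not depend on $z$, and their total size is at most $M(2^{Ab}+1)n=2^{O(Ab)}$.

To test a string $w\in\{0,1\}^M$, run the learner on $x_1,\dots,x_M$ with labels $w$. Accept if it stays within its time bound and makes at most $M/4$ mistakes. If $w=H(z)$, the test accepts with probability $1-o(1)$, by Markov's inequality. If $w$ is uniform, each prediction is wrong with conditional probability $1/2$, so the test accepts with probability $o(1)$.

The test has circuits of size $2^{O(k^{2-\epsilon}+Ab)}$, even when some layers of $H$ are prefixed to it. By (4), this is eventually less than $2^{\ell^{1-\eta}}$.

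For $0\le i\le t$, consider the distribution obtained by applying the last $i$ layers of $H$ to a uniform string. Distinguishing two consecutive distributions amounts to attacking one layer, whose seed has at least $\ell$ bits. The advantage of the test on such a pair is therefore at most $1/\ell$, since its coins can be fixed by averaging. Its total advantage is at most $t/\ell=o(1)$, a contradiction. ∎

### 5.4. Summary of results

The parameter $k$ can be removed from the exponent of the input size at no cost in Cohen's mistake bound. Unless FPT = W[1], this cannot be done while preserving the predictions of IANA-EBL. Under Assumption A, the exponent 2 in the remaining factor $2^{O(k^2)}$ is optimal, even if arbitrary polynomial losses in time and mistakes are allowed.

## 6. Related work

The learning problem and the weights $\sigma^{-m}$ are due to Cohen (1990, 1994), and the update rule to Littlestone (1988). We know of no earlier learner for this problem that has a polynomial mistake bound and a running time whose exponent is independent of $k$.

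When each example has one explanation, our targets are unions of tree patterns with at most $k$ variables, none repeated. Arimura et al. (1997) learn arbitrary unions of tree patterns, but use membership queries. Goldman and Kwek (2002) apply Winnow without queries, but to unions of a constant number of patterns. Both allow more general patterns than we do. Theorem 1 allows any number of patterns and any number of explanations per example, and uses no queries.

Winnow can sometimes be simulated efficiently on very large feature sets (Maass & Warmuth, 1998). Khardon et al. (2005) showed that this is hard for the set of all monotone conjunctions. Theorem 2 borrows their strategy of steering the weights with a consistent sequence of examples. Brand et al. (2023) prove parameterized hardness for properly learning $k$-DNF. There the parameter counts the constrained parts of a rule, whereas here it counts the unconstrained parts.

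The closest precedent for our index is the errata tree of Cole et al. (2004), which handles strings with $k$ errors or single-symbol wildcards. The principle that every step either halves a dictionary or spends one of $k$ errors is theirs. What is added here is the treatment of wildcards that stand for entire subtrees, and the guarantee of Lemma 2 that an unknown pattern is an exact union of few signatures. Heavy paths come from Sleator and Tarjan (1983), and the merging of blocks from Bentley and Saxe (1980). The rounding in (1) is a standard device from range searching.

Daniely and Vardi (2021) derive many hardness results for learning from local generators, by placing the seed in the target and describing output bits by examples. Theorem 3 follows that scheme, together with the standard composition of generators.

## 7. Conclusions

For each fixed $k$, learning incrementally from explanations with $k$ open subproofs costs only a polylogarithmic factor more than reading the explanations. The mistake bound of IANA-EBL is retained, and for large rules it is much improved.

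The results are asymptotic, and the algorithm has not been implemented. The time bound is amortized, and the threshold $\theta$ was chosen to make the proof simple and is too large for small problems. PIANA-EBL also keeps two limitations of its predecessor: all explanations must be generated, and the hypothesis is a weighted vote rather than a logical theory.

## References

Applebaum, B., & Lovett, S. (2016). Algebraic attacks against random local functions and their countermeasures. *Proceedings of STOC*.

Applebaum, B., & Raykov, P. (2016). Fast pseudorandom functions based on expander graphs. *Proceedings of TCC*.

Arimura, H., Ishizaka, H., & Shinohara, T. (1997). Learning unions of tree patterns using queries. *Theoretical Computer Science, 185*, 47–62.

Bentley, J. L., & Saxe, J. B. (1980). Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms, 1*, 301–358.

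Brand, C., Ganian, R., & Simonov, K. (2023). A parameterized theory of PAC learning. arXiv:2304.14058.

Cohen, W. W. (1990). Learning from textbook knowledge: A case study. *Proceedings of AAAI*.

Cohen, W. W. (1994). Incremental abductive EBL. *Machine Learning, 15*, 5–24.

Cole, R., Gottlieb, L.-A., & Lewenstein, M. (2004). Dictionary matching and indexing with errors and don't cares. *Proceedings of STOC*.

Daniely, A., & Vardi, G. (2021). From local pseudorandom generators to hardness of learning. *Proceedings of COLT*.

Goldman, S. A., & Kwek, S. S. (2002). On learning unions of pattern languages and tree patterns in the mistake bound model. *Theoretical Computer Science, 288*, 237–254.

Goldreich, O. (2000). Candidate one-way functions based on expander graphs. ECCC Report TR00-090.

Khardon, R., Roth, D., & Servedio, R. A. (2005). Efficiency versus convergence of Boolean kernels for on-line learning algorithms. *Journal of Artificial Intelligence Research, 24*, 341–356.

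Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning, 2*, 285–318.

Maass, W., & Warmuth, M. K. (1998). Efficient learning with virtual threshold gates. *Information and Computation, 141*, 66–83.

Sleator, D. D., & Tarjan, R. E. (1983). A data structure for dynamic trees. *Journal of Computer and System Sciences, 26*, 362–391.
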